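\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Qbar}{\overline{\mathbb Q}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bp}{\mathbf p}
\newcommand{\bw}{\mathbf w}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ht}{ht}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Lyapunov exponents of Thue--Morse products]{Arithmetic of Lyapunov exponents of Thue--Morse matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For two $2\times2$ matrices $A_0,A_1$ with algebraic entries and for the Thue--Morse sequence $(\omega_n)$, let
$$L:=\lim_{n\to\infty}\frac1n\log\|A_{\omega_0}A_{\omega_1}\cdots A_{\omega_{n-1}}\|.$$
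When one of the matrices has rank one, a closed formula of Fan and Verbitskiy shows that $e^L$ is algebraic. We prove that $e^L$ is transcendental unless one matrix is singular, the matrices share an eigenvector, or the two Lyapunov exponents coincide. Outside these three cases we also determine all $\Q$-linear relations among the numbers $L$, modulo logarithms of algebraic numbers. As an application, the L\'evy constants of the Thue--Morse continued fractions on distinct two-letter alphabets are linearly independent over $\Q$. The proof combines Mahler's method with a Zariski density theorem for orbits of the trace map.
\end{abstract}

\maketitle

\section{Introduction}

Let $\omega=(\omega_n)_{n\ge0}=01101001\cdots$ be the Thue--Morse sequence, a fixed point of the substitution $\zeta:0\mapsto01,\ 1\mapsto10$. For a pair $\bA=(A_0,A_1)$ of complex square matrices, consider the Lyapunov exponent
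$$
L(\bA):=\lim_{n\to\infty}\frac1n\log\|A_{\omega_0}A_{\omega_1}\cdots A_{\omega_{n-1}}\|\in[-\infty,+\infty).
$$
Exact values of Lyapunov exponents are rarely known, a difficulty already stressed by Kingman \cite{Kingman}. Fan and Verbitskiy \cite{FV} found a closed formula, valid along many sequences, when one of the matrices has rank one. If $A_0=\mathbf u\mathbf v'$, where $\mathbf v'$ is the transpose of $\mathbf v$, their formula for the Thue--Morse sequence is (\cite[Theorem 2.1 and Section 6.4]{FV})
\begin{equation}\label{eq:FV}
L(\bA)=\frac16\Big(\log|\mathbf v'\mathbf u|+\log|\mathbf v'A_1\mathbf u|+\log|\mathbf v'A_1^2\mathbf u|\Big).
\end{equation}
So, if the entries are algebraic, the growth rate $e^{L(\bA)}$ is an algebraic number (we put $e^{-\infty}=0$).

For which other matrices can there be a formula of this kind? Any finite sum of logarithms of algebraic numbers, weighted by rational frequencies, gives an algebraic growth rate. We therefore ask: \emph{for which pairs with algebraic entries is $e^{L(\bA)}$ algebraic?} We answer this question for $2\times2$ matrices.

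\begin{thm}\label{thm:one}
Let $A_0,A_1$ be $2\times2$ matrices whose entries are complex algebraic numbers. Then $e^{L(\bA)}$ is algebraic if and only if at least one of the following holds:
\begin{itemize}
\item[(1)] $A_0$ or $A_1$ has rank at most one;
\item[(2)] $A_0$ and $A_1$ have a common eigenvector in $\mathbb C^2$;
\item[(3)] $L(\bA)=\frac14\log|\det A_0A_1|$, that is, the two Lyapunov exponents coincide.
\end{itemize}
If all the entries are positive, then $e^{L(\bA)}$ is algebraic if and only if {\rm(1)} or {\rm(2)} holds.
\end{thm}

To compare the exponents of different pairs, we need some notation. For a word $\bw=w_1\cdots w_l$ we write $A_\bw=A_{w_1}\cdots A_{w_l}$. A pair of $2\times2$ matrices satisfying none of (1)--(3) is called \emph{non-exceptional}. Its \emph{reduced exponent} and its \emph{normalized traces} are
\begin{equation}\label{eq:norm}
\chi(\bA)=L(\bA)-\frac14\log|\det A_0A_1|,\qquad
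x_n(\bA)=\frac{\tr A_{\zeta^n(0)}}{(\det A_0A_1)^{2^{n-2}}}\quad(n\ge2).
\end{equation}
Two non-exceptional pairs $\bA,\mathbf B$ are \emph{related} if, for some $j\in\Z$, either $x_n(\mathbf B)=x_{n+j}(\bA)$ for all large $n$, or $x_n(\mathbf B)=\overline{x_{n+j}(\bA)}$ for all large $n$. For instance, $(A_0,A_1)$ is related to $(A_0A_1,A_1A_0)$. Related pairs satisfy $\chi(\mathbf B)=2^j\chi(\bA)$ (see Lemma \ref{lem:traces}). The next theorem says that these identities generate all the $\Q$-linear relations, even modulo logarithms of algebraic numbers.

\begin{thm}\label{thm:many}
Let $\bA^{(1)},\dots,\bA^{(r)}$ be non-exceptional pairs of $2\times2$ matrices with algebraic entries, no two of which are related. Then
$$
\exp\big(c_1L(\bA^{(1)})+\cdots+c_rL(\bA^{(r)})\big)
$$
is transcendental for all rational numbers $c_1,\dots,c_r$ that are not all zero.
\end{thm}

Both theorems will be deduced from a result on a nonlinear recurrence (Theorem \ref{thm:main}).

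Here is a consequence for continued fractions. Given integers $1\le a<b$, replace $0$ by $a$ and $1$ by $b$ in $\omega$, and let $q_n$ be the denominators of the convergents of $[0;a,b,b,a,b,a,a,b,\dots]$. The L\'evy constant of this continued fraction is $\ell(a,b)=\lim\frac1n\log q_n$.

\begin{cor}\label{cor:levy}
The numbers $e^{\ell(a,b)}$ $(1\le a<b)$ are transcendental. The numbers $\ell(a,b)$, together with the logarithms of the primes, are linearly independent over $\Q$.
\end{cor}

For example, a positive solution of $q_{n+1}=(1+\omega_n)q_n+q_{n-1}$ grows at the transcendental rate $e^{\ell(1,2)}=1.9559\cdots$.
\medskip

Let us compare these statements with earlier work. Queff\'elec \cite{Queffelec} (1998) proved that the Thue--Morse continued fractions are themselves transcendental, and Bugeaud \cite{Bugeaud} (2013) did so for all automatic continued fractions that are not eventually periodic. For matrix products, such results concern a limiting direction and not the growth rate. Bugeaud, Kim and Lee \cite{BKL} (2020) showed that the L\'evy constants of Sturmian and periodic continued fractions on two letters fill an interval. We know of no earlier result on the arithmetic nature of $\ell(a,b)$.

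The closest results in method come from polynomial dynamics. Becker and Bergweiler \cite{BB} (1993) applied Mahler's method (see \cite{Nishioka}) to the B\"ottcher coordinate of a polynomial in one variable. Nguyen \cite{Nguyen} (2022) proved that a monomial in values at algebraic points of B\"ottcher coordinates, for non-integrable polynomials of the same degree, is transcendental or a root of unity. Xie \cite{Xie} (2022) characterized the algebraic monomials through a general algebraicity criterion, which he also applied to analytic curves at infinity for maps in several variables. The results on monomials rest on the classification, due to Medvedev and Scanlon \cite{MS} (2014), of the varieties invariant under one-variable polynomials acting coordinatewise.

Our auxiliary polynomial is an adaptation of Nguyen's. But the Thue--Morse trace map is a map of the plane which contracts curves, and \cite{MS} does not apply to it. The main new ingredient is Theorem \ref{thm:dense}: apart from the evident ones, there are no algebraic relations between orbits of this map.
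\medskip

In Section \ref{sect:general} we state Theorem \ref{thm:main} and reduce it to Theorem \ref{thm:dense}, which is proved in Section \ref{sect:dense}. Theorems \ref{thm:one} and \ref{thm:many} are proved in Section \ref{sect:matrices}. Section \ref{sect:examples} treats continued fractions, the Thue--Morse Hamiltonian and weighted Birkhoff averages. It also shows that Theorem \ref{thm:one} becomes false if the Thue--Morse sequence is replaced by the paperfolding sequence.

\section{A general transcendence theorem}\label{sect:general}

\subsection{Trace sequences and their growth}

A \emph{trace sequence} in a field of characteristic zero is a sequence $x=(x_n)_{n\ge1}$ such that
\begin{equation}\label{eq:trace}
x_{n+2}-2=x_n^2\,(x_{n+1}-2).
\end{equation}
This is the Thue--Morse trace recursion of \cite{AP,Bellissard}. We always put
$$
y_n=x_{n+1}-2,\qquad s_n=x_n^2-4-y_n .
$$
Then
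\begin{equation}\label{eq:ys}
x_{n+1}=x_n^2-2-s_n,\qquad y_{n+1}=x_n^2\,y_n,\qquad s_{n+1}=-y_ns_n,
\end{equation}
the last equality because $s_{n+1}=y_n(y_n+4)-x_n^2y_n$.

We say that $x$ is \emph{irreducible} if $s_n\ne0$ for all $n$. In that case no $y_n$ and no $x_n$ vanishes. Two trace sequences $x,x'$ are \emph{equivalent} if $x'_n=x_{n+j}$ for some $j\in\Z$ and all large $n$. A complex trace sequence is \emph{escaping} if $|x_n|\to\infty$.

The following lemma provides a B\"ottcher coordinate for \eqref{eq:trace}.

\begin{lem}\label{lem:bottcher}
There is a convergent power series $H\in\Q[[U,V]]$ with $H(0,0)=1$ and with the following property. For every escaping trace sequence $x$ there are $\theta,\gamma\in\mathbb C^*$ with $|\theta|>1$ such that, for all large $n$,
\begin{equation}\label{eq:bottcher}
x_n=X_n\,H\big(X_n^{-1},X_{n+1}^{-1}\big),\qquad\text{where }\ X_n=\theta^{2^n}\gamma^{(-1)^n}.
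\end{equation}
If $x_n$ is real for all large $n$, then $\bar\theta/\theta$ is a root of unity.
\end{lem}

\begin{proof}
In the coordinates $(u,v)=(1/x_n,1/x_{n+1})$, the passage from $n$ to $n+1$ is given by
$$
f(u,v)=\Big(v,\ \frac{u^2v}{1-2v+2u^2v}\Big),
$$
and $x_{n+2}=x_n^2x_{n+1}e^{\varepsilon(u,v)}$ with $\varepsilon=\log(1-2v+2u^2v)$. The second iterate $f^2$ vanishes to order three at the origin. Hence the series
$$
h=\frac13\sum_{j\ge0}\big((-1)^j+2^{-j-1}\big)\,\varepsilon\circ f^j
$$
converges uniformly near the origin, $h(0,0)=0$, and each Taylor coefficient of $h$ is a finite sum of rational numbers. Comparing the coefficients of $\varepsilon\circ f^j$ gives
$$2h+h\circ f-h\circ f^2=\varepsilon.$$
So the numbers $X_n:=x_ne^{h(1/x_n,1/x_{n+1})}$, defined for large $n$, satisfy $X_{n+2}=X_n^2X_{n+1}$.

The product $X_nX_{n+1}$ is squared at each step and tends to infinity. We can therefore choose $\theta$ with $|\theta|>1$ such that $X_nX_{n+1}=\theta^{3\cdot2^n}$ for all large $n$. Consecutive terms of the sequence $X_n\theta^{-2^n}$ have product $1$, which defines $\gamma$. If the $x_n$ are eventually real, so are the numbers $\theta^{3\cdot2^n}$.

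Finally, the germ $(u,v)\mapsto(ue^{-h},ve^{-h\circ f})$ has rational coefficients, is tangent to the identity, and sends $(1/x_n,1/x_{n+1})$ to $(1/X_n,1/X_{n+1})$. If $\phi$ is its inverse, we take $H=e^{-h\circ\phi}$.
\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $x^{(1)},\dots,x^{(r)}$ be irreducible escaping trace sequences of algebraic numbers, no two of which are equivalent. Let $\theta_i,\gamma_i$ be the constants attached to $x^{(i)}$ by Lemma \ref{lem:bottcher}. Then
\begin{enumerate}
\item[{\rm(a)}] $\theta_1^{c_1}\cdots\theta_r^{c_r}$ is transcendental for every $(c_1,\dots,c_r)\in\Z^r\setminus\{0\}$;
\item[{\rm(b)}] $\gamma_1,\dots,\gamma_r$ are algebraically independent over $\Q$.
\end{enumerate}
\end{thm}

The proof uses the following purely algebraic statement.

\begin{thm}\label{thm:dense}
Let $x^{(1)},\dots,x^{(r)}$ be irreducible trace sequences of algebraic numbers. Suppose that none of them is eventually periodic and that no two are equivalent. Let $\beta$ be a non-zero algebraic number which is not a root of unity, and put
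\begin{equation}\label{eq:pn}
\bp_n=\big(x^{(1)}_n,x^{(1)}_{n+1},\dots,x^{(r)}_n,x^{(r)}_{n+1},\beta^{2^n}\big).
\end{equation}
Then no non-zero polynomial over $\Qbar$ in $2r+1$ variables vanishes at $\bp_n$ for all large $n$.
\end{thm}

{\bf Remark 1.} Irreducibility cannot be dropped. If $s_1=0$ and $x_1=t+t^{-1}$, then \eqref{eq:ys} gives
\begin{equation}\label{eq:cheb}
x_n=t^{2^{n-1}}+t^{-2^{n-1}},\qquad y_n=x_n^2-4=\big(t^{2^{n-1}}-t^{-2^{n-1}}\big)^2 ,
\end{equation}
so that $\theta$ is algebraic when $x_1$ is algebraic and the sequence escapes.

{\bf Remark 2.} Since $\gamma^3=\lim x_{2n}^2/x_{2n+1}$, assertion (b) says that these limits are algebraically independent. Only (a) is needed for Lyapunov exponents.

\subsection{Proof of Theorem \ref{thm:main}, assuming Theorem \ref{thm:dense}}

Given $\beta$ as in Theorem \ref{thm:dense} and $N\ge1$, let $\mathcal V_N$ be the $\Q$-vector space spanned by the complex sequences
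\begin{equation}\label{eq:span}
n\longmapsto\Big(\beta^l\prod_{i=1}^r\theta_i^{-b_i}\Big)^{2^n}\Big(\prod_{i=1}^r\gamma_i^{a_i}\Big)^{(-1)^n}
\qquad(0\le l\le N,\ \ 0\le b_i\le2N,\ \ |a_i|\le N),
\end{equation}
with integer exponents. Suppose that (a) or (b) fails. We claim that $\beta$ can be chosen so that
\begin{equation}\label{eq:dim}
\dim_\Q\mathcal V_N=O(N^{2r}).
\end{equation}

If (a) fails, a non-trivial monomial in the $\theta_i$ equals an algebraic number $\alpha$. Take $\beta=2$ if $\alpha$ is a root of unity, and $\beta=\alpha$ otherwise. The multiplicative group generated by $\beta,\theta_1,\dots,\theta_r$ has rank at most $r$. So each of the two brackets in \eqref{eq:span} takes $O(N^r)$ values.

If (b) fails, take $\beta=2$. The first bracket takes $O(N^{r+1})$ values. The values of the second bracket span a $\Q$-vector space of dimension $O(N^{r-1})$, because the $\gamma_i$ satisfy a polynomial relation. The corresponding $2$-periodic sequences span a space of at most twice that dimension. This proves \eqref{eq:dim} in both cases.
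\medskip

{\it The auxiliary polynomial.} Let $\mathbf U_n\in\mathbb C^{2r}$ be the vector with coordinates $1/X_n^{(i)}$ and $1/X_{n+1}^{(i)}$ $(1\le i\le r)$. Let $P$ be a polynomial over $\Q$ of degree at most $D$ in each of $2r+1$ variables. By \eqref{eq:bottcher} and $X_{n+2}=X_n^2X_{n+1}$, for large $n$ we have
\begin{equation}\label{eq:expand}
P(\bp_n)=\prod_{i=1}^r\big(X_n^{(i)}X_{n+1}^{(i)}\big)^D\cdot\sum_{l=0}^D\beta^{l2^n}F_l(\mathbf U_n),
\end{equation}
where the $F_l$ are convergent power series with rational coefficients which depend linearly on $P$.

Let $N=TD$, with an integer $T\ge1$ to be chosen. Note that
$$X_n^{-p}X_{n+1}^{-q}=\theta^{-(p+2q)2^n}\gamma^{(q-p)(-1)^n}.$$
Hence, if we keep in each $F_l$ only the terms of total degree less than $N$, the sum over $l$ in \eqref{eq:expand} becomes an element of $\mathcal V_N$. This defines a linear map from a space of dimension $(D+1)^{2r+1}$ to $\mathcal V_N$. By \eqref{eq:dim}, its kernel contains some $P\ne0$ as soon as $D$ is large in terms of $T$. For this $P$, only terms of degree at least $N$ contribute to \eqref{eq:expand}. Therefore
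\begin{equation}\label{eq:upper}
\log|P(\bp_n)|\le(K_1-K_2T)\,D\,2^n+O(1)\qquad(n\to\infty),
\end{equation}
where $K_1=3\sum_i\log|\theta_i|+\log^+|\beta|$ and $K_2=\min_i\log|\theta_i|>0$.
\medskip

{\it Liouville's inequality.} The coordinates of all the $\bp_n$ lie in one number field, say of degree $\delta$. Let $\Ht$ denote the absolute logarithmic Weil height. By \eqref{eq:trace},
$$\Ht(x_{n+2})\le\Ht(x_{n+1})+2\Ht(x_n)+O(1),$$
so the coordinates of $\bp_n$ have height $O(2^n)$. Thus $\Ht(P(\bp_n))\le K_3D2^n+O(1)$, where $K_3$ does not depend on $T$, $D$ or $P$. Whenever $P(\bp_n)\ne0$ we get
$$
\log|P(\bp_n)|\ge-\delta\Ht(P(\bp_n))\ge-\delta K_3D\,2^n-O(1).
$$
Choose $T>(K_1+\delta K_3)/K_2$. Then \eqref{eq:upper} forces $P(\bp_n)=0$ for all large $n$. As an escaping sequence is not eventually periodic, this contradicts Theorem \ref{thm:dense}. \qed

\section{Relations between trace sequences: Proof of Theorem \ref{thm:dense}}\label{sect:dense}

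We shall work in the function field of the Zariski closure of the orbit. The argument exploits the fact that the trace map contracts the line $y=0$ to a fixed point. In terms of a valuation $v$ which is trivial on $\Q$, this fact reads as follows. For a trace sequence in which no $y_n$ vanishes,
\begin{equation}\label{eq:collapse}
v(x_n)\ge0,\ \ v(y_n)>0\quad\Longrightarrow\quad v(x_m)=0,\ \ v(y_m)=v(y_{n+1})>0\quad\text{for all }m>n.
\end{equation}
It follows by induction from $x_{m+1}=2+y_m$ and $y_{m+1}=x_m^2y_m$.

\subsection{Stationary sequences}

Let $\sigma$ be an endomorphism of a field of characteristic zero, and let $k\ge1$. A sequence $(f_n)_{n\ge1}$ in this field is \emph{stationary} if $\sigma f_n=f_{n+k}$ for all $n$. It remains stationary when $(\sigma,k)$ is replaced by $(\sigma^j,jk)$.

In the next two lemmas, $C$ is an algebraically closed field of characteristic zero, $\kappa$ is a function field in one variable over $C$, and $\sigma$ is an endomorphism of $\kappa$ with $\sigma(C)=C$. A \emph{place} is a valuation of $\kappa$ with value group $\Z$ which is trivial on $C$.

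\begin{lem}\label{lem:ratio}
Let $(f_n)$ and $(g_n)$ be stationary sequences in $\kappa$. The ratio $v(f_n)/v(g_n)$ takes only finitely many values as $v$ runs over the places and $n$ over the indices with $f_ng_n\ne0$ and $v(g_n)\neq0$.
\end{lem}

\begin{proof}
Write $n=jk+i$ with $1\le i\le k$. Since $\kappa$ is algebraic over $\sigma^j\kappa$, the valuation $v\circ\sigma^j$ is a positive multiple of a place $v'$. The ratio equals $v'(f_i)/v'(g_i)$, and $v'$ is one of the finitely many zeros and poles of $g_i$.
\end{proof}

\begin{lem}\label{lem:linear}
Let $(z_n)$ be a stationary sequence in $\kappa\setminus C$ with $z_{n+1}=z_n^2-2$. There is no stationary sequence $(g_n)$ in $\kappa$ such that
\begin{equation}\label{eq:linear}
(4-z_n^2)\,g_{n+1}=2z_ng_n-1\qquad(n\ge1).
\end{equation}
\end{lem}

\begin{proof}
Suppose that $(g_n)$ is such a sequence. Note that $(z_n)$ is a trace sequence with $y_n=z_n^2-4$. All the $z_n$ have the same poles. We call these places infinite and the others finite.

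Let $v$ be finite. We claim that the order of the pole of $g_{n+1}$ at $v$ is at most that of $g_n$. This is clear if $v(y_n)=0$. If $v(y_n)>0$, then \eqref{eq:collapse} gives $v(z_m)=0$ and $v(y_m)=\mu$ for $m>n$, with a constant $\mu>0$. A pole of $g_{n+1}$ at $v$ would give $v(g_{m+1})=v(g_m)-\mu$ for all $m>n$. Then $v(g_m)/v(y_m)$ would be unbounded, contrary to Lemma \ref{lem:ratio}. The claim follows.

So the number $N_n$ of finite poles of $g_n$, counted with multiplicity, is non-increasing. On the other hand, a place $v$ is finite if and only if $v\circ\sigma$ is a multiple of a finite place, because $\sigma z_1=z_{k+1}$. Hence $N_{n+k}=[\kappa:\sigma\kappa]N_n$. As $[\kappa:\sigma\kappa]=\deg z_{k+1}/\deg z_1=2^k$, we get $N_n=0$ for all $n$.

Now let $v$ be infinite. If $v(z_ng_n)<0$, then \eqref{eq:linear} gives $v(z_{n+1}g_{n+1})=v(z_ng_n)$. Thus $v(z_mg_m)$ is a non-zero constant for $m\ge n$, while $v(z_m)$ doubles at each step. This contradicts Lemma \ref{lem:ratio}. So $v(z_ng_n)\ge0$, and $g_n$ vanishes at $v$.

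Each $g_n$ has a zero and no pole, so $g_n=0$. This contradicts \eqref{eq:linear}.
\end{proof}

\subsection{One trace sequence}

In this subsection and the next, $\Omega$ is an algebraically closed field of characteristic zero with an automorphism $\sigma$, and $C$ is any algebraically closed subfield with $\sigma(C)=C$. For a trace sequence $x$ in $\Omega$, the field $C(x):=C(x_1,x_2)$ contains all the $x_n$. If $x$ is stationary, then $\sigma$ maps $C(x)$ into itself.

\begin{lem}\label{lem:one}
If $x$ is an irreducible stationary trace sequence in $\Omega$, then the transcendence degree of $C(x)$ over $C$ is $0$ or $2$.
\end{lem}

\begin{proof}
Suppose that $\kappa=C(x)$ has transcendence degree one. No two consecutive terms of $x$ lie in $C$. Indeed, the relation $x_n^2=(x_{n+2}-2)/(x_{n+1}-2)$ would then put all the earlier terms in $C$. So infinitely many $y_n$ are non-constant, and each of these has a zero.

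Let $S_n$ be the finite set of places at which $x_n$ or $x_{n+1}$ has a pole. By \eqref{eq:trace}, $S_{n+1}\subset S_n$. Hence $S_n$ equals a fixed set $S$ for $n\ge n_0$. Suppose that $v\in S$ and $v(y_n)>0$ with $n\ge n_0$. Then $v(x_{n+1})=0$, so $v(x_{n+2})<0$ because $v\in S_{n+1}$. Thus $v(y_{n+1})<0$, and by induction $v(y_m)<0$ for all $m>n$. So each place in $S$ is a zero of at most one $y_n$ with $n\ge n_0$.

Consequently there are $n\ge n_0$ and $v\notin S$ with $v(y_n)>0$. By \eqref{eq:collapse}, $v(y_m)$ is a positive constant for $m>n$. Since $s_{m+1}=-y_ms_m$, the ratio $v(s_m)/v(y_m)$ increases by $1$ at each step. This contradicts Lemma \ref{lem:ratio}.
\end{proof}

\subsection{Two trace sequences}

\begin{lem}\label{lem:two}
Let $x,x'$ be irreducible stationary trace sequences in $\Omega$. Suppose that $C(x)$, $C(x')$ and their compositum $K$ all have transcendence degree $2$ over $C$. Then $x$ and $x'$ are equivalent.
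\end{lem}

\begin{proof}
We denote by $y'_n,s'_n$ the quantities attached to $x'$. We first compare the two sequences along the divisor $s_1=0$, and then transversally to it.
\medskip

{\it Step 1. An invariant valuation.} We have $C(x)=C(x_1,s_1)$. Let $w_0$ be the unique valuation of this field which is trivial on $C(x_1)$ and satisfies $w_0(s_1)=1$. Modulo $s_1$ we have $x_{n+1}=x_n^2-2$, so the residue of each $x_n$ is transcendental over $C$. Hence $w_0$ is trivial on each $C(x_n)$, and $w_0(s_n)=1$ for all $n$ by \eqref{eq:ys}. By uniqueness, $w_0\circ\sigma=w_0$.

The map $w\mapsto w\circ\sigma$ sends the finite set of extensions of $w_0$ to $K$ into itself. After replacing $\sigma$ by a power, we obtain an extension $w$ with $w\circ\sigma=w$. We rescale it to have value group $\Z$. Its residue field $\kappa$ is a function field in one variable over $C$, on which $\sigma$ acts. We write $\tilde f$ for the residue of $f$, and we put $\nu=w(s_n)>0$.

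The sequence $w(x'_n)$ is periodic. We claim that it is non-negative. Suppose that its minimum $m=w(x'_n)$ is negative. Two consecutive non-negative terms would make all later terms non-negative. Two consecutive negative terms would make the sequence tend to $-\infty$. So negative and non-negative terms alternate, and $w(x'_{n+2})<0$. Then
$$
m\le w(x'_{n+2})=w(y'_{n+1})=2m+w(y'_n).
$$
Hence $w(y'_n)>0$, so $w(x'_{n+1})=0$ and $w(y'_{n+2})=w(y'_{n+1})<0$. Thus $w(x'_{n+3})<0$, which contradicts the alternation. The claim is proved.

It follows that $w(y'_n)\ge0$. Since $w(s'_n)$ is periodic and $s'_{n+1}=-y'_ns'_n$, we get $w(y'_n)=0$ for all $n$. So $\nu'=w(s'_n)\ge0$ does not depend on $n$.
\medskip

{\it Step 2. Residues of $2$-forms.} In the one-dimensional $K$-vector space $\bigwedge^2\Omega^1_{K/C}$ of differential $2$-forms, put
$$
\eta_n=\frac{dx_n\wedge dy_n}{s_n}=\frac{ds_n}{s_n}\wedge dx_n,
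$$
and define $\eta'_n$ in the same way. By \eqref{eq:ys} we have $\eta_{n+1}=2x_n\eta_n$ and $\eta'_{n+1}=2x'_n\eta'_n$. In particular none of these forms is zero, and the stationary sequence $(\eta'_n/\eta_n)^2\,y_n/y'_n$ does not depend on $n$. Its value $c\in K^*$ is thus fixed by $\sigma$. If $c$ were not in $C$, then $x$ would have transcendence degree one over the algebraic closure of $C(c)$, contrary to Lemma \ref{lem:one}. So $c\in C^*$.

We have obtained $\eta'_1=g\,\eta_1$ with $g^2=c\,y'_1/y_1$, and so $w(g)=0$. Taking residues along the divisorial valuation $w$ gives
$$
\nu'\,d\tilde x'_1=\tilde g\,\nu\,d\tilde x_1\ne0 .
$$
Therefore $\nu'>0$ and $\tilde x'_1\notin C$. In particular $\tilde s_1=\tilde s'_1=0$, so $(\tilde x_n)$ and $(\tilde x'_n)$ are given by \eqref{eq:cheb}, with non-constant elements $t,t'$ of a finite extension $\kappa'$ of $\kappa$.

Since $(d\tilde x_1)^2/\tilde y_1=(dt/t)^2$, and likewise for $t'$, we get $dt'/t'=\rho\,dt/t$ for some $\rho\in C^*$. The residue at a zero of $t$ shows that $\rho$ is rational. Replacing $t'$ by $1/t'$ if necessary, we write $\rho=p/q$ with coprime positive integers $p,q$. After enlarging $\kappa'$ we have
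\begin{equation}\label{eq:tau}
t=\tau^q,\qquad t'=\xi\,\tau^p\qquad(\tau\in\kappa'\setminus C,\ \ \xi\in C^*).
\end{equation}

{\it Step 3. The residues agree after a shift.} The residues $f_n\in\kappa^*$ of $(s'_n)^{\nu}/s_n^{\nu'}$ form a stationary sequence, and
$$
f_{n+1}=\pm f_n\,(\tilde y'_n)^{\nu}/\tilde y_n^{\,\nu'} .
$$
Let $z\in C^*$. Choose a place of $\kappa'$ at which $\tau$ takes the value $z$, and let $v$ be the place of $\kappa$ below it. All the $\tilde x_n$ and $\tilde x'_n$ are regular at $v$. By \eqref{eq:collapse}, $v(\tilde y_n)$ and $v(\tilde y'_n)$ are eventually equal to constants $\mu,\mu'\ge0$. For large $n$ we then have
$$v(f_{n+1})-v(f_n)=\nu\mu'-\nu'\mu.$$
If exactly one of $\mu,\mu'$ were positive, $v(f_n)$ would be unbounded. This would contradict Lemma \ref{lem:ratio}, applied with $g_n=\tilde y_n$ or with $g_n=\tilde y'_n$. So $\mu>0$ if and only if $\mu'>0$.

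Let $\mathbb U$ be the group of roots of unity whose order is a power of $2$. By \eqref{eq:cheb} and \eqref{eq:tau}, we have shown that
$$
z^q\in\mathbb U\iff\xi z^p\in\mathbb U\qquad(z\in C^*).
$$
Taking $z=1$ gives $\xi\in\mathbb U$. Taking $z$ of odd prime order then shows that the coprime integers $p,q$ have no odd prime factor. Hence $p/q=2^j$ with $j\in\Z$, and $\tilde x'_n=\tilde x_{n+j}$ for all large $n$.

We now delete suitable numbers of initial terms from $x$ and $x'$, keeping the same $K$ and $w$. We may thus assume that $\tilde x'_n=\tilde x_n=:z_n$ for all $n\ge1$. It remains to prove that $x'=x$.
\medskip

{\it Step 4. The sequences agree.} Suppose that $x'\ne x$. Put
$$a_n=x'_n-x_n,\qquad b_n=s'_n-s_n,\qquad m=\min_{n}\min\{w(a_n),w(b_n)\}.$$
Then $0<m<\infty$, and \eqref{eq:ys} gives
\begin{equation}\label{eq:diff}
a_{n+1}=(x_n+x'_n)\,a_n-b_n,\qquad b_{n+1}=-y'_n\,b_n-s_na_{n+1}.
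\end{equation}
Here $x_n+x'_n$ and $-y'_n$ have the non-zero residues $2z_n$ and $4-z_n^2$, while $w(s_na_{n+1})>m$. So either $w(b_n)=m$ for all $n$, or $w(b_n)>m$ for all $n$.

In the first case, the residues $g_n$ of $a_n/b_n$ form a stationary sequence. By \eqref{eq:diff} it satisfies \eqref{eq:linear}, which is impossible by Lemma \ref{lem:linear}.

In the second case, \eqref{eq:diff} shows that $w(a_n)=m$ for all $n$. The residues $\alpha_n\in\kappa^*$ of $a_n^\nu/s_n^m$ form a stationary sequence, and
$$
\alpha_{n+1}=(2z_n)^\nu(4-z_n^2)^{-m}\alpha_n .
$$
Let $v$ be a zero of $z_1-2$. Then $v(z_n)=0$ and $v(z_n^2-4)$ is a positive constant. So $v(\alpha_n)/v(z_n^2-4)$ is unbounded, contrary to Lemma \ref{lem:ratio}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dense}}

As in \cite{MS}, we reduce a relation among several orbits to a relation between two of them.

We have $\bp_{n+1}=G(\bp_n)$ for a polynomial self-map $G$ of $\Qbar^{2r+1}$. The Zariski closures of the sets $\{\bp_n:n\ge N\}$ decrease with $N$. They are therefore eventually equal to one set $Z$, and $\overline{G(Z)}=Z$. We must show that $\dim Z=2r+1$.

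Every irreducible component of $Z$ is the closure of the image of a component, so $G$ permutes the components. Fix a component $Z_0$, an integer $k\ge1$ such that $G^k:Z_0\to Z_0$ is dominant, and a point $\bp_{n_0}\in Z_0$. Let $\Omega$ be an algebraic closure of $\Qbar(Z_0)$, and let $\sigma$ be an extension to $\Omega$ of $f\mapsto f\circ G^k$. Since $\Omega$ has finite transcendence degree, an algebraically closed subfield which $\sigma$ maps into itself is mapped onto itself. In particular $\sigma$ is an automorphism.

The first $2r$ coordinate functions on $Z_0$ are the initial terms of stationary trace sequences $\mathsf x^{(1)},\dots,\mathsf x^{(r)}$ in $\Omega$. The last coordinate $\mathsf b$ satisfies $\sigma\mathsf b=\mathsf b^{2^k}$. We have $\mathsf x^{(i)}_n(\bp_{n_0})=x^{(i)}_{n_0+n-1}$, so the $\mathsf x^{(i)}$ are irreducible, pairwise inequivalent and not periodic. As $\sigma$ fixes $\Qbar$ pointwise, no $\mathsf x^{(i)}$ is contained in $\Qbar$. Similarly $\mathsf b\notin\Qbar$, because $\beta$ is neither zero nor a root of unity.

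Let $C_0$ be the algebraic closure of $\Qbar(\mathsf b)$ in $\Omega$, and let $C_i$ be that of $C_{i-1}(\mathsf x^{(i)})$. Then $\sigma(C_i)=C_i$. By Lemma \ref{lem:one}, each $\mathsf x^{(i)}$ has transcendence degree $2$ over $\Qbar$. Its transcendence degree over $C_0$ is then at least $1$, hence equal to $2$ by the same lemma.

Suppose that some $\mathsf x^{(i)}$ is contained in $C_{i-1}$. Let $l$ be the least index such that it is contained in $C_l$, so that $1\le l<i$. By Lemma \ref{lem:one}, $\mathsf x^{(i)}$ has transcendence degree $2$ over $C_{l-1}$. It is algebraic over $C_{l-1}(\mathsf x^{(l)})$, so Lemma \ref{lem:two} applies with $C=C_{l-1}$. It shows that $\mathsf x^{(i)}$ and $\mathsf x^{(l)}$ are equivalent, a contradiction.

Thus, by Lemma \ref{lem:one} again, $C_i$ has transcendence degree $2$ over $C_{i-1}$ for every $i$. Hence $\dim Z_0=2r+1$. \qed

\section{Products of $2\times2$ matrices: Proofs of Theorems \ref{thm:one} and \ref{thm:many}}\label{sect:matrices}

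\subsection{Lyapunov exponents and traces}

We use the uniform subadditive ergodic theorem for primitive substitutions \cite{Lenz1}. It states that if a real function $F$ on the language of a primitive substitution satisfies $F(\bw_1\bw_2)\le F(\bw_1)+F(\bw_2)$, then $F(\bw)/|\bw|$ has a limit as the length $|\bw|$ tends to infinity. With $F(\bw)=\log\|A_\bw\|$, it shows that $L(\bA)$ exists for invertible matrices.

Let $A_0,A_1$ be invertible $2\times2$ matrices. Both letters have frequency $1/2$ in $\omega$. So dividing each $A_i$ by a square root of its determinant does not change the quantities \eqref{eq:norm}. It also preserves algebraicity of the entries and common eigenvectors. We may therefore assume that $A_0,A_1\in{\rm SL}(2,\mathbb C)$, in which case $\chi(\bA)=L(\bA)\ge0$.

\begin{lem}\label{lem:traces}
Let $A_0,A_1\in{\rm SL}(2,\mathbb C)$ and $x_n=\tr A_{\zeta^n(0)}$ for $n\ge1$. Then $x$ is a trace sequence with $s_1=-\det(A_0A_1-A_1A_0)$. If $\chi(\bA)>0$, then $x$ is escaping,
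\begin{equation}\label{eq:chi}
\chi(\bA)=\lim_{n\to\infty}2^{-n}\log|x_n|=\log|\theta|,
\end{equation}
and $x$ is irreducible if and only if $A_0$ and $A_1$ have no common eigenvector.
\end{lem}

\begin{proof}
Put $P_n=A_{\zeta^n(0)}$ and $Q_n=A_{\zeta^n(1)}$. Then $P_{n+1}=P_nQ_n$ and $Q_{n+1}=Q_nP_n$, so $\tr Q_n=x_n$ for $n\ge1$. By the Cayley--Hamilton theorem,
$$
x_{n+2}=\tr(P_n^2Q_n^2)=\tr\big((x_nP_n-I)(x_nQ_n-I)\big)=x_n^2(x_{n+1}-2)+2 .
$$
Moreover $\det(P_1-Q_1)=2-\tr(P_1Q_1^{-1})=2-x_1^2+x_2=-s_1$.

The word $00$ occurs in $\omega$, hence so does $\zeta^n(0)\zeta^n(0)$. The uniform subadditive theorem gives $2^{-n}\log\|P_n\|\to\chi(\bA)$ and $2^{-n}\log\|P_n^2\|\to2\chi(\bA)$. If $\chi(\bA)>0$, the identity $x_nP_n=P_n^2+I$ yields the first equality in \eqref{eq:chi}. The second one comes from Lemma \ref{lem:bottcher}.

In an escaping sequence no $y_n$ vanishes, since otherwise $x_m=2$ for all $m>n$. So $x$ is irreducible if and only if $s_1\ne0$. Finally, it is classical that two $2\times2$ matrices have a common eigenvector if and only if $\det(A_0A_1-A_1A_0)=0$.
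\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}

By Lemma \ref{lem:traces}, the pair $\bA^{(i)}$ gives an irreducible escaping trace sequence $x^{(i)}$ of algebraic numbers. The number $e^{2L(\bA^{(i)})}$ is a non-zero algebraic multiple of $\theta_i\bar\theta_i$. The complex conjugate of $x^{(i)}$ is also an irreducible escaping trace sequence, with constant $\bar\theta_i$.

Let $J$ be the set of indices $i$ such that $x^{(i)}$ is not equivalent to its complex conjugate. If $i\notin J$, the shift in the equivalence is zero by \eqref{eq:chi}. Then $x^{(i)}$ is eventually real, and $\bar\theta_i/\theta_i$ is a root of unity.

No two of the pairs are related. So the sequences $x^{(i)}$ $(1\le i\le r)$ and $\overline{x^{(i)}}$ $(i\in J)$ are pairwise inequivalent. We may assume that the $c_i$ are integers. Then $\exp(2\sum_ic_iL(\bA^{(i)}))$ is a non-zero algebraic multiple of
$$
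\prod_{i\in J}\theta_i^{c_i}\,\bar\theta_i^{\,c_i}\ \prod_{i\notin J}\theta_i^{2c_i},
$$
which is transcendental by Theorem \ref{thm:main}(a). \qed

\subsection{Proof of Theorem \ref{thm:one}}

If none of (1)--(3) holds, then $e^{L(\bA)}$ is transcendental by Theorem \ref{thm:many} with $r=1$.

Suppose that (1) holds. If one of the matrices is zero, then $e^{L(\bA)}=0$. Otherwise $e^{L(\bA)}$ is algebraic by \eqref{eq:FV}, or by the same formula with the letters exchanged. If (3) holds, $e^{L(\bA)}$ is clearly algebraic. If (2) holds but (1) and (3) do not, we normalize the determinants and get $s_1=0$. Then \eqref{eq:cheb} and \eqref{eq:chi} give $e^{2\chi(\bA)}=\max(|t|,|t|^{-1})$, which is algebraic.

It remains to see that invertible positive matrices never satisfy (3). For a positive matrix $A=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ put $\Delta(A)=(\sqrt{ad}+\sqrt{bc})^2>|\det A|$. By the Cauchy--Schwarz inequality, $(Az)_1(Az)_2\ge\Delta(A)z_1z_2$ for every positive vector $z$. Iterating this inequality gives
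$$
L(\bA)\ge\frac14\log\big(\Delta(A_0)\Delta(A_1)\big)>\frac14\log|\det A_0A_1| .
$$
This finishes the proof. \qed

\section{Examples}\label{sect:examples}

\subsection{Continued fractions: Proof of Corollary \ref{cor:levy}}\label{sect:levy}

Put $M(a)=\left(\begin{smallmatrix}a&1\\1&0\end{smallmatrix}\right)$. The denominator of $[0;a_1,\dots,a_n]$ is the largest entry of $M(a_1)\cdots M(a_n)$. So $\ell(a,b)$ is the Lyapunov exponent of the pair $(M(a),M(b))$. This pair is non-exceptional, since $\det M(a)=-1$, $\ell(a,b)\ge\log\frac{1+\sqrt5}2>0$, and
$$\det\big(M(a)M(b)-M(b)M(a)\big)=(a-b)^2\ne0.$$

We normalize the determinants by dividing $M(a)$ by $\sqrt{-1}$ and $M(b)$ by $-\sqrt{-1}$. Then $x_1=ab+2$ and $s_1=-(a-b)^2$. All the $s_n$ are integers, and all the $x_n$ are integers greater than $2$.

Suppose that $(a,b)$ and $(a',b')$ give related pairs, say $x'_n=x_{n+j}$ for large $n$, with $j\ge0$. Since $x_n=\sqrt{y_{n+1}/y_n}$, this equality holds for all $n\ge1$. If $j\ge1$, then
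$$
(a'-b')^2=-s'_1=-s_{j+1}=(x_{j+1}-2)\,s_j=a'b'\,s_j .
$$
So $a'/b'+b'/a'$ is an integer, which forces $a'=b'$, a contradiction. Hence $j=0$. Then $ab=a'b'$ and $b-a=b'-a'$, that is, $(a,b)=(a',b')$. The corollary now follows from Theorem \ref{thm:many} and unique factorization in $\Z$. \qed

\subsection{The Thue--Morse Hamiltonian}

Let $\lambda\ne0$ be real. The discrete Schr\"odinger operator with potential $\lambda(-1)^{\omega_n}$ has the transfer matrices
$$
A_0=\begin{pmatrix}E-\lambda&-1\\1&0\end{pmatrix},\qquad A_1=\begin{pmatrix}E+\lambda&-1\\1&0\end{pmatrix}.
$$
Their Lyapunov exponent $L(E)$ vanishes exactly on the spectrum of the two-sided operator \cite{Lenz2}. Since $\det(A_0A_1-A_1A_0)=-4\lambda^2\ne0$, Theorem \ref{thm:one} gives the following.

\begin{cor}
Let $\lambda\neq0$ be a real algebraic number. Then $e^{L(E)}$ is transcendental for every real algebraic energy $E$ outside the spectrum.
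\end{cor}

\subsection{Weighted Birkhoff averages}

Consider the Birkhoff averages of the function $(i,j)\mapsto ij$ on the full shift over $\{0,1\}$, with real weights $w_{\omega_n}$. As recalled in \cite[Section 8]{FV}, the pressure $\psi(\beta)$ is the Lyapunov exponent of the positive matrices $A_j=\left(\begin{smallmatrix}1&1\\1&t_j\end{smallmatrix}\right)$, where $t_j=e^{\beta w_j}$. Here
$$\det A_j=t_j-1,\qquad\det(A_0A_1-A_1A_0)=(t_0-t_1)^2.$$
Suppose that $t_0$ and $t_1$ are algebraic. By Theorem \ref{thm:one}, $e^{\psi(\beta)}$ is algebraic if and only if $\beta\,w_0w_1(w_0-w_1)=0$. For $\beta\neq0$ and non-constant weights, this is exactly the case of a zero weight, to which \eqref{eq:FV} applies.

\subsection{A counterexample for the paperfolding sequence}

The list (1)--(3) is not complete for every automatic sequence. We show this with the classical folding identity for continued fractions (see \cite{PS}).

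The paperfolding sequence over $\{1,-1\}$ is the limit of the words $\bw_1=1$, $\bw_{n+1}=\bw_n\,1\,\bw_n^*$, where $\bw^*$ is $\bw$ read backwards with all signs changed. It is a letter-to-letter image of a primitive substitutive sequence, so Lyapunov exponents of invertible matrices exist along it.

Take $A_{\pm1}=M(\pm3)$ and $R={\rm diag}(1,-1)$. The matrices $M(a)$ are symmetric and $M(-a)=-RM(a)R$. Hence
$$
A_{\bw_{n+1}}=\pm A_{\bw_n}\begin{pmatrix}3&-1\\1&0\end{pmatrix}A_{\bw_n}^{\mathsf T}\,R .
$$
The upper left entry $p_n$ of $A_{\bw_n}$ therefore satisfies $|p_{n+1}|=3p_n^2$, and so $|p_n|=3^{|\bw_n|}$. In a product of matrices $M(a)$ with $|a|\ge2$, the upper left entry has the largest modulus. Thus $e^L=3$ is algebraic. Yet the two matrices are invertible, they have no common eigenvector (see Section \ref{sect:levy}), and their Lyapunov exponents $\pm\log3$ are distinct.
\medskip

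It would be interesting to know whether folding accounts for all further algebraic growth rates of $2\times2$ matrices along automatic sequences. Our method also leaves open the Thue--Morse products of larger matrices, and it does not decide whether the numbers $\ell(a,b)$ themselves are transcendental.

\end{document}
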